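# The Cross-Validated Bandwidth in Linear Cointegrating and Spurious Regressions

Claude

*Autonomous unpublished manuscript*

This article derives the limit distribution of the cross-validated (CV) bandwidth for a varying-coefficient regression on integrated regressors in two cases left open by Sun and Li (2011). In the first, the variables are cointegrated and the coefficient is a polynomial that the local fit reproduces. In the second, the regression is spurious. The smoothing covariate is scalar, bounded, and stationary. We impose kernel, mixing, moment, density, and nondegeneracy conditions that allow endogeneity.

In both cases the minimizer over $h\ge n^{-1+\epsilon}$ converges in distribution without rescaling, and it is infinite with limiting probability strictly between 0 and 1. This proves the conjecture of Sun and Li under these conditions. With one regressor and an exogenous iid covariate, the limit law is the same with and without cointegration, and untrimmed CV reports nonexistent variation with limiting probability at least 0.317. A modified rule selects the polynomial model consistently. For an exogenous covariate, we also give a constancy test that controls size asymptotically and detects departures of order $1/n$ whether or not the variables are cointegrated.

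KEY WORDS: Cointegration; Cross-validation; Infinite bandwidth; Spurious regression; Varying-coefficient model.

## 1. INTRODUCTION

A researcher who fits a flexible long-run relation needs to know what the procedure will report when the relation is linear, and when there is no relation at all. We study this question for the model
$$Y_t=X_t^T\beta(Z_t)+u_t,\qquad 1\le t\le n, \tag{1.1}$$
where $X_t$ contains integrated regressors and $Z_t$ is stationary. The local polynomial estimator $\hat\beta_h(z)$ of degree $r\ge0$ is the component $b_0$ of the minimizer of
$$\sum_t\Big\{Y_t-X_t^T\sum_{j=0}^r b_j(Z_t-z)^j\Big\}^2K\Big(\frac{Z_t-z}{h}\Big). \tag{1.2}$$
At $h=\infty$ this is a global least squares fit, which for $r=0$ is the ordinary cointegrating regression.

Cai, Li, and Park (2009) and Xiao (2009) studied kernel estimation of (1.1), and Sun and Li (2011) studied the choice of $h$ by cross-validation. Their analysis requires a smoothing bias that drives the bandwidth to zero. For a constant coefficient, they conjectured that the selected bandwidth tends to be large without diverging, and they left its distribution open. They also left open the case of an integrated error, and asked for diagnostics to separate the two situations.

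Later work treats these situations with deterministic bandwidths. Phillips and Wang (2021, 2023) and Wang and Phillips (2024) corrected the pointwise limit theory and covered flat coefficients. Sun, Hsiao, and Li (2011), Tu and Wang (2022), and Wang, Phillips, and Tu (2024) allowed integrated errors, the last obtaining $\sqrt n$-consistent estimators. In a different model, Bandi, Corradi, and Wilhelm (2016) proved optimality of CV for recurrent Markov chains.

The closest results concern independent data. Hall, Li, and Racine (2007) showed that CV removes irrelevant covariates when a relevant one is present. Ouyang, Li, and Racine (2009) found a positive removal probability when all covariates are discrete. Hart and Wehrly (1992) used a selected bandwidth to test a polynomial model. Related boundary probabilities arise in order selection (Woodroofe 1982) and variance component estimation (Crainiceanu and Ruppert 2004).

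We solve both open problems, for any degree $r$ and any fixed number of integrated regressors. The main difficulty is to control the criterion at all small bandwidths when the regressors, errors, and covariate are mutually dependent. We do this with a martingale decomposition of random measures. A second difficulty is to show that $h=\infty$ beats all finite bandwidths simultaneously with positive probability.

Section 2 presents the limit theory. Section 3 gives the selection rule and the test, and Section 4 relates the theory to published simulations. Proofs are in two appendices.

## 2. CROSS-VALIDATION WITH AND WITHOUT COINTEGRATION

### 2.1 The Criterion and the Assumptions

Let $M$ be the indicator of a closed interval $\mathcal M\subset[0,1]$ of positive length. Fix $\epsilon\in(0,1)$. Let $\hat h$ be any measurable minimizer over $\mathcal H_n=[n^{-1+\epsilon},\infty]$ of
$$CV(h)=\sum_t\{Y_t-X_t^T\hat\beta_{h,-t}(Z_t)\}^2M(Z_t), \tag{2.1}$$
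where $\hat\beta_{h,-t}$ omits observation $t$. The proofs show that all of these fits exist with probability tending to one.

Let $(v_t,e_t,Z_t)$ be strictly stationary, with natural filtration $\mathcal F_t$. Put $S_t=v_1+\dots+v_t$ and $U_t=S_t/\sqrt n$. The $p$ entries of $X_t$ are distinct entries of $(1,S_t^T)$. Let $x(w)$ be the same selection from $(1,w^T)$, so that $X_t=N_nx(U_t)$ for a diagonal matrix $N_n$. We consider two cases.

**Case (a): Cointegration.** Here $u_t=e_t$ and $E(e_t|Z_t)=0$. Put $c_n=1$.

**Case (b): No cointegration.** Here $u_t$ is an entry of $S_t$ that is not in $X_t$. Put $e_t\equiv1$ and $c_n=\sqrt n$.

Throughout Section 2,
$$\beta(z)=\beta_0(z)+c_nn^{-1/2}N_n^{-1}\psi(z), \tag{2.2}$$
where $\beta_0$ is a polynomial of degree at most $r$ and $\psi$ is bounded. The open problems have $\psi=0$. A spurious regression is Case (b) with $\beta=0$.

**A1** The process $(v_t,e_t,Z_t)$ is $\beta$-mixing with geometrically decaying coefficients $\beta_{\rm mix}(j)$. All moments of $v_t$ and $e_t$ are finite, and $v_t$ has mean zero and a nonsingular long-run variance. The function $\sigma^2(z)=E(e_t^2|Z_t=z)$ is positive and bounded.

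**A2** $Z_t\in[0,1]$, and its conditional density given $\mathcal F_{t-1}$ is bounded by a constant. Its marginal law $F$ has a density $f$ that is bounded away from zero on $\mathcal M$.

**A3** $K(s)=K_0(s^2)$ is nonincreasing in $|s|$, vanishes for $|s|\ge1$, and is Lipschitz with a derivative of bounded variation. The function $K_0$ is analytic near 0, with $K_0(0)=1$ and $K_0'(0)=-\kappa<0$.

**A4** There is $c>0$ such that the long-run variance of $e_t\varphi(Z_t)-d^Tv_t$ is at least $c\int\varphi^2dF$ for every vector $d$ and every bounded $\varphi$ with $\int\varphi\,dF=0$.

Assumption A3 covers the Epanechnikov, biweight, and triweight kernels. Assumption A4 is a nonsingularity condition. It holds if $e_t$ is serially uncorrelated and independent of the process $(v_t,Z_t)$ in Case (a). In either case, it holds if $Z_t$ is iid and independent of the process $(v_t,e_t)$.

Our moment, mixing, and support conditions are stronger than those of Sun and Li, and we allow no stationary regressor other than an intercept. On the other hand, we assume no independence among $v_t$, $e_t$, and $Z_t$.

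### 2.2 The Limit Law

Put $\zeta_t(\varphi)=e_t\varphi(Z_t)-Ee_t\varphi(Z_t)$ and $\Lambda(\varphi)=\sum_{j\ge0}Ev_0\zeta_j(\varphi)$. Let $(B,B_\varphi)$ be the Brownian limit of the normalized partial sums of $(v_t,\zeta_t(\varphi))$, jointly in $\varphi$. Let $\Omega=\int_0^1x(B)x(B)^Tds$, and define
$$\Psi(w)=\begin{cases}\Omega^{-1/2}x(w)&\text{in Case (a)},\\ \Omega^{-1/2}x(w)\{w_u-x(w)^T\vartheta\}&\text{in Case (b)}.\end{cases}$$
Here the subscript $u$ marks the coordinate of $u_t$, and $\vartheta=\Omega^{-1}\int_0^1x(B)B_u\,ds$.

Put $\Sigma=\int_0^1\Psi(B)\Psi(B)^Tds$, which is the identity in Case (a). Almost surely no nonzero polynomial vanishes along the path of $B$, so $\Omega$ and $\Sigma$ are nonsingular. Define
$$G(\varphi)=\int_0^1\Psi(B)\,dB_\varphi+\int_0^1\nabla\Psi(B)\,ds\;\Lambda(\varphi)+\Omega^{1/2}\int\varphi\psi\,dF. \tag{2.3}$$
The random coefficients of the polynomial $\Psi$ are taken outside the Itô integral. The process $z\mapsto G(1_{[0,z]})$ has a continuous version, and integrals against $dG$ are Stieltjes integrals.

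Let $q_0,q_1,\dots$ be the orthonormal polynomials of $F$, and let $q=(q_0,\dots,q_r)^T$. The population smoother has kernel
$$L_h(z,y)=q(z)^T\Big\{\int K\Big(\frac{s-z}h\Big)q(s)q(s)^TdF(s)\Big\}^{-1}q(y)K\Big(\frac{y-z}h\Big).$$
Write $L_h\mu(z)=\int L_h(z,y)\,d\mu(y)$, and set
$$Q_h(\mu)=\int_{\mathcal M}|L_h\mu|^2dF-2\int_{\mathcal M}(L_h\mu)^Td\mu,\qquad T(h)=\operatorname{tr}(\Sigma)\int_{\mathcal M}L_h(z,z)\sigma^2(z)\,dF(z).$$
The limiting criterion is
$$\Phi(h)=Q_h(G)+2T(h). \tag{2.4}$$

**Theorem 2.1.** Under (2.2) and Assumptions A1–A4, the following hold in both cases.

(i) For every $a>0$, $c_n^{-2}\{CV(h)-CV(\infty)\}\Rightarrow\Phi(h)-\Phi(\infty)$ in $C[a,\infty]$.

(ii) Almost surely $\Phi$ has a unique minimizer $h^*\in(0,\infty]$, and $\hat h\Rightarrow h^*$.

(iii) $P(\hat h=\infty)\to\pi:=P(h^*=\infty)$, and $0<\pi<1$.

(iv) Suppose that all entries of $X_t$ are integrated, and let $\vartheta_n$ be the least squares coefficient of $u_t$ on $X_t$. Then $n(\hat\beta_{\hat h}-\beta_0)$ in Case (a), and $\sqrt n(\hat\beta_{\hat h}-\beta_0-\vartheta_n)$ in Case (b), converge weakly in $C(\mathcal M)$ to $\Omega^{-1/2}L_{h^*}G$.

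Parts (ii) and (iii) establish the conjecture. By part (iv), CV attains the parametric rate $n$ under linear cointegration, uniformly in $z$ and with no logarithmic loss.

Because the bandwidth does not shrink, endogeneity can have a first-order effect. Conditionally on $B$, both $\Lambda$ and the correlation between $B$ and $B_\varphi$ shift the mean of $G$, just as a true local departure $\psi$ does.

### 2.3 Exogenous Case

The limit is more explicit under the following condition.

**A5** Either $\{Z_t\}$ is independent of $\{(v_t,e_t)\}$, or Case (a) holds and $\{e_t\}$ is independent of $\{(v_t,Z_t)\}$.

**Theorem 2.2.** Assume A1–A5 and $\psi=0$. In Case (b), assume also that $p=1$.

(i) Suppose that $Z_t$ is iid, or that $Ee_0e_j=0$ for all $j\ne0$. Then $h^*$ has the law of the minimizer of
$$Q_h(\mathbb B\circ F)+2p\int_{\mathcal M}L_h(z,z)\,dF(z),$$
where $\mathbb B$ is a vector of $p$ independent standard Brownian bridges.

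(ii) If $M\equiv1$, then
$$\pi\le P(\chi_p^2\le p/\tau),\qquad \tau=\sum_{j=-\infty}^\infty\frac{Ee_0e_j}{Ee_0^2}\,E\{q_{r+1}(Z_0)q_{r+1}(Z_j)\}. \tag{2.5}$$

With one regressor and an exogenous iid covariate, the bandwidth therefore has the same limit law under cointegration and under spurious regression. Its value alone cannot separate them. In this setting $\tau=1$, so untrimmed CV misses the polynomial model with limiting probability at least $P(\chi^2_1>1)>0.317$, for every admissible kernel, design, and degree.

In Case (b), $\tau$ is the long-run variance of $q_{r+1}(Z_t)$. The bound on $\pi$ tends to zero as this variance grows.

## 3. MODEL SELECTION AND TESTING

In this section all entries of $X_t$ are integrated.

### 3.1 A Consistent Selection Rule

Put $J_n=n\{CV(\infty)-CV(\hat h)\}/CV(\infty)$. Let $\tilde h=\infty$ if $J_n\le\log n$, and let $\tilde h=\hat h$ otherwise.

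**Theorem 3.1.** Assume A1–A3, in either case. If $\beta$ is a polynomial of degree at most $r$, then $P(\tilde h=\infty)\to1$. If $\beta$ is a fixed Lipschitz function that agrees on $\mathcal M$ with no such polynomial, then $P(\tilde h=\hat h<\infty)\to1$.

This supplies the requested diagnostic. When $r=0$ and $\beta$ is constant, the residuals at $\tilde h$ equal the least squares residuals with probability tending to one. Residual-based cointegration tests (Phillips and Ouliaris 1990) then retain their usual asymptotic size and power.

### 3.2 A Constancy Test That Does Not Require Cointegration

In Case (b), the local departures in (2.2) have order $n^{-1/2}$. A test can detect much smaller ones.

Take $r=0$, and suppose that $Y_0$ is observed. Let $\mathcal G_k$ be the gain $CV(\infty)-\min_{\mathcal H_n}CV$ computed from the data $(\Delta Y_t,X_t,Z_{t\oplus k})$, where $\oplus$ is addition modulo $n$. Only the response is differenced. Fix $N\ge1$ and draw independent uniform shifts $k_1,\dots,k_N$. Reject constancy if
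$$\mathcal G_0>\max_{j\le N}\mathcal G_{k_j}+\frac{\sum_t(\Delta Y_t)^2}{n\log n}. \tag{3.1}$$
Calibration by cyclic shifts goes back to Lotwick and Silverman (1982). Sun, Hsiao, and Li (2011) used differencing in estimating this model.

**Theorem 3.2.** Assume A1–A3, and let $\{Z_t\}$ be independent of $\{(v_t,e_t)\}$. Let $\beta(z)=\beta_0+b\psi(z)/n$, with $\beta_0$ constant and $\psi$ bounded. The following hold in both cases.

(i) If $b=0$, then $\limsup_nP(\text{reject})\le1/(N+1)$.

(ii) Suppose that $\bar\psi(z)=\psi(z)-E\{\psi(Z_0)|Z_1=z\}$ is not almost everywhere zero on $\mathcal M$. Then $\lim_{b\to\infty}\liminf_nP(\text{reject})=1$. When $M\equiv1$, the condition holds whenever $\psi(Z_0)$ is nondegenerate.

The test allows endogenous regressors and serially correlated errors, and it needs no long-run variance estimate.

The order $1/n$ is the best possible. To see this, let $u_t$ in Case (a), or $\Delta u_t$ in Case (b), be iid normal and independent of $(X,Z)$. The conditional Kullback–Leibler divergence from the null is then $O_p(b^2)$, which vanishes as $b\to0$.

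## 4. COMPARISON WITH PUBLISHED SIMULATIONS

We report no new simulations. Sun and Li (2011) generate $Z_t$ as an autoregression with coefficient $1/2$ and uniform innovations. The autocorrelations of $q_1(Z_t)$ and $q_2(Z_t)$ are $2^{-|j|}$ and $4^{-|j|}$. In a spurious regression, (2.5) thus has $\tau=3$ for the local constant fit and $\tau=5/3$ for the local linear fit. The bounds are approximately 0.436 and 0.561, compared with 0.683 under cointegration with iid errors.

Their design density vanishes at its endpoints. These numbers still bound $\limsup P(\hat h=\infty)$ for untrimmed CV, because they use only the slope of the criterion at $h=\infty$. That calculation needs neither A4 nor a lower bound on $f$.

In their Table 3, the spurious regression gives moderate median bandwidths with no trend in $n$, together with very large upper quartiles. This is the pattern that Theorem 2.1 describes. Their Table 2 is more concentrated at large bandwidths than the bound 0.683 suggests. The kernel and weight function are not reported, so we cannot identify the reason.

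## APPENDIX A: PROOF OF THEOREM 2.1

### Notation and Standard Results

Put $\rho=\min(h,1)$, $\lambda=h^{-2}$, and $\eta=\epsilon/12$. Stochastic orders are uniform over $h\in\mathcal H_n$, and $\|\cdot\|_s$ is the $L^s(P)$ norm.

For a signed measure $\mu$, let $|\mu|$ be its variation measure and $\|\mu\|=|\mu|([0,1])$. Let $\omega(\mu,\rho)$ be the supremum of $|\mu(J)|$ over intervals of length $|J|\le\rho$. Continuous functions act on intervals through their increments. We write $\varphi F$ for the measure $\varphi\,dF$, and $F_n$ for the empirical law of the $Z_t$.

Let $\|\varphi\|_V$ be the supremum norm plus the total variation. If $\varphi$ vanishes outside an interval $I$, then writing it on $I$ as a difference of monotone functions gives
$$\Big|\int\varphi\,d\mu\Big|\le C\|\varphi\|_V\sup_{J\subset I}|\mu(J)|. \tag{A.1}$$

We use three groups of standard results.

**(S1)** Under A1, normalized partial sums of centered functions of $(v_t,e_t,Z_t)$ with all moments finite have bounded moments and satisfy the invariance principle. Variables $j$ periods apart satisfy $|\operatorname{cov}(V,V')|\le C\beta_{\rm mix}(j)^{1/4}\|V\|_4\|V'\|_2$ (Rio 2017).

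**(S2)** If adapted integrands and $L^2$-bounded martingales converge jointly in the Skorokhod topology, then the stochastic integrals converge jointly with them (Kurtz and Protter 1991, theorem 2.2).

**(S3)** A centered continuous Gaussian process has the following properties (Ledoux and Talagrand 1991; Bogachev 1998).

- It has an expansion $\sum_i\xi_i\gamma_i$, with iid standard normal $\xi_i$, that converges uniformly, both almost surely and in mean square.
- Multiplying the terms by constants in $[0,1]$ does not increase the expected supremum norm.
- Suppose that $|\ell(\mu)|$ is at most a constant times the standard deviation of $\ell$, for all finite combinations $\ell$ of evaluations. Then $\mu$ is in the support, and translation by $\mu$ gives an equivalent law.
- If increments over $J$ have variance $O(|J|)$, then the expected squared oscillation over $I$ is $O(|I|)$.

Let $\Omega_n$, $\vartheta_n$, and $\Psi_n$ be the sample versions of $\Omega$, $\vartheta$, and $\Psi$, obtained by averaging over the $U_t$. Put
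$$x_t=(n\Omega_n)^{-1/2}x(U_t),\qquad y_t=c_n^{-1}\{Y_t-X_t^T\beta_0(Z_t)\}-x(U_t)^T\vartheta_n,$$
omitting the last term in Case (a). The estimator reproduces polynomials and is equivariant under linear transformations of $X_t$. Hence $c_n^{-2}CV$ is the criterion for the data $(y_t,x_t,Z_t)$. Define
$$A_n=\sum_tx_tx_t^T\delta_{Z_t},\qquad G_n=\sum_tx_ty_t\delta_{Z_t},\qquad D_n=\sum_t|x_t|^2y_t^2\delta_{Z_t},$$
and $\Phi_n(h)=c_n^{-2}CV(h)-\sum_ty_t^2M(Z_t)$.

In Case (b), the normal equations give $\sum_t\Psi_n(U_t)=0$. Regarding $\zeta_t$ as a measure, we therefore have in both cases
$$G_n=n^{-1/2}\sum_t\Psi_n(U_t)\zeta_t+\sum_tx_tx_t^T\Omega_n^{1/2}\psi(Z_t)\delta_{Z_t}. \tag{A.2}$$

### Proof of Theorem 2.1

Lemma A.4 gives part (i). It also gives joint convergence of $\Phi_n$ in $C^1$ as a function of $\lambda$ near zero. Lemma A.5 shows that $\Phi(h)\to\infty$ as $h\to0$. Since $\Phi_n(\infty)=O_p(1)$, it also gives
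$$\lim_{a\to0}\limsup_nP(\hat h<a)=0.$$
By Lemma A.7, $\Phi$ has a unique minimizer on $[a,\infty]$ for each rational $a>0$. Apply the continuous mapping theorem to this minimizer and let $a\to0$. This proves (ii).

Let $\dot\Phi$ be the derivative of $\Phi$ in $\lambda$ at zero. On $\{h^*=\infty\}$ we have $\dot\Phi\ge0$, and hence $\dot\Phi>0$ almost surely by Lemma A.7. Pass to an almost sure representation of the weak convergence. On this event, $\Phi_n$ is eventually strictly increasing in $\lambda$ on a fixed neighborhood of zero, and that neighborhood eventually contains all its minimizers over $h\in[a,\infty]$. These minimizers therefore equal $\infty$. On $\{a<h^*<\infty\}$ they are eventually finite. Letting $a\to0$ gives $P(\hat h=\infty)\to\pi$.

Lemmas A.7 and A.8 give $\pi<1$ and $\pi>0$, which proves (iii). Finally, the normalized estimation error in (iv) equals $\Omega_n^{-1/2}\hat b_{\hat h}$, where $\hat b_h$ is the fit to $(y_t,x_t,Z_t)$. Part (iv) follows from (A.6) below and the joint convergence of $(\hat h,G_n,\Omega_n)$. ∎

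For the first lemma, let $\mathbf p=(1,(y-z)/\rho,\dots,(y-z)^r/\rho^r)^T$ and $\iota=(1,0,\dots,0)^T$. Put $\mathbf k(z,y)=\rho^{-1}K((y-z)/h)\mathbf p$ and $\mathbf A(z)=\int\mathbf k\mathbf p^TdF(y)$, so that $L_h=\iota^T\mathbf A^{-1}\mathbf k$. For functions on $\mathcal M$, define the submultiplicative norm $[g]=\sup|g|+\rho\operatorname{Lip}(g)$.

**Lemma A.1.** Under A2 and A3, the following hold uniformly in $h$.

(i) We have $[\mathbf A^{-1}]\le C$. If $\phi$ is $L_h$ or an entry of $\mathbf k\mathbf p^T$, then
$$\Big[\int\phi(\cdot,y)\,d\mu(y)\Big]\le\frac{C\omega(\mu,\rho)}\rho,\qquad\Big|\int_{\mathcal M}g\,d\mu\Big|\le\frac{C[g]\,\omega(\mu,\rho)}\rho.$$

(ii) $Q_h(\mu)$ is continuous in $h$. Also, $|Q_h(\mu)|\le C\rho^{-1}\sum_I\sup_{J\subset I}|\mu(J)|^2$, where $I$ runs over $O(1/\rho)$ intervals of length at most $3\rho$.

(iii) On finite measures, the symmetric bilinear form of $Q_h$ has kernel
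$$H_h(y,y')=\int_{\mathcal M}L_h(z,y)L_h(z,y')\,dF(z)-M(y)L_h(y,y')-M(y')L_h(y',y).$$
It vanishes for $|y-y'|>2\rho$, and $\|H_h(y,\cdot)\|_V\le C/\rho$. For $h<1$, the same holds for $h\partial_hH_h$.

(iv) We have $H_h(y,y)+2M(y)L_h(y,y)\ge cM(y)/\rho$. For $z\in\mathcal M$, $L_h(z,z)$ is at least $c/\rho$ and is strictly decreasing in $h$.

*Proof.* Each $z\in\mathcal M$ is an endpoint of a subinterval of $\mathcal M$ of length $c\rho$ on which the kernel weight exceeds $1/2$. Since $f$ is also bounded, the eigenvalues of $\mathbf A$ lie in $[c,C]$.

By A3, each entry $\phi$ of $\mathbf k\mathbf p^T$ vanishes for $|y-z|>\rho$ and satisfies
$$\|\phi(z,\cdot)\|_V\le C/\rho,\qquad\|\phi(z,\cdot)-\phi(z',\cdot)\|_V\le C|z-z'|/\rho^2.$$
With (A.1), this gives the first integral bound for these entries. Taking $\mu=F$ bounds $[\mathbf A]$, and hence $[\mathbf A^{-1}]$. The bound for $L_h$ follows.

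For the second integral bound, divide $\mathcal M$ into cells of length at most $\rho$ and apply (A.1). Applying both estimates cell by cell gives the bound in (ii). Continuity in $h$ is clear for finite measures and extends to continuous $\mu$ by uniform approximation.

For (iii), the operator $h\partial_h$ replaces $s^jK(s)$ by $-\{s^{j+1}K(s)\}'$, which has bounded variation and the same support. One-sided derivatives are used at kinks. Since $f$ is bounded, $[h\partial_h\mathbf A]\le C$. Thus $M(z)L_h(z,y)$ and its image under $h\partial_h$ have $V$-norm $O(1/\rho)$ in each argument separately. This proves (iii).

The first expression in (iv) equals $\int_{\mathcal M}L_h(z,y)^2dF(z)$. Its lower bound holds because $L_h(z,z)=\rho^{-1}\iota^T\mathbf A^{-1}\iota\ge c/\rho$ and $L_h(z,\cdot)$ has Lipschitz constant $C/\rho^2$. Finally,
$$L_h(z,z)=\max_g\frac{g(z)^2}{\int K((y-z)/h)g(y)^2dF(y)},$$
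where $g$ ranges over nonzero polynomials of degree at most $r$. Each denominator is strictly increasing in $h$. ∎

The next lemma is a measure-valued form of the decomposition of Gordin (1969). Its use in Lemma A.3 follows Hansen (1992).

**Lemma A.2.** Under A1 and A2, there are stationary adapted signed measures $m_t$ and $\nu_t$ such that $\zeta_t=m_t+\nu_{t-1}-\nu_t$ and $E(m_t|\mathcal F_{t-1})=0$. For a stationary sequence $\Xi_t$ with all moments finite, and all Borel sets $J$,
$$|\nu_t|(J)+|m_t-e_t\delta_{Z_t}|(J)\le\Xi_t|J|^{1-\eta}. \tag{A.3}$$
Let $b_t$ have uniformly bounded moments of each order, and let $\mu_t$ be $\delta_{Z_t}$, $\zeta_t$, $\nu_t$, or $m_t$. Then the following supremum over intervals has bounded moments of each order:
$$\sup_{|J|\ge1/n}|J|^{\eta-1}n^{-1}\sum_t|b_t|\,|\mu_t|(J). \tag{A.4}$$

*Proof.* For $j\ge1$, define $\nu_{tj}=E(\zeta_{t+j}|\mathcal F_t)$ through a regular conditional law of $(e_{t+j},Z_{t+j})$. Let $d_{tj}\le2$ be the variation norm of the difference between this law and the marginal law. Then $Ed_{tj}\le2\beta_{\rm mix}(j)$.

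For $s\ge2$, put $R_{tj}=E(|e_{t+j}|^s|\mathcal F_t)^{1/s}+\|e_0\|_s$. Hölder's inequality with A2, and the Cauchy–Schwarz inequality, give respectively
$$|\nu_{tj}|(J)\le CR_{tj}|J|^{1-1/s},\qquad\|\nu_{tj}\|\le R_{tj}d_{tj}^{1/2}.$$
A geometric mean of these bounds is $CR_{tj}d_{tj}^{1/(2s)}|J|^{(1-1/s)^2}$. Its coefficient is summable over $j$ in every moment norm. Choose $s$ so that $(1-1/s)^2\ge1-\eta$. Then $\nu_t=\sum_{j\ge1}\nu_{tj}$ and $m_t=\zeta_t+\nu_t-\nu_{t-1}$ have the stated properties.

By A2, $nF_n(J)$ is stochastically dominated by a binomial variable with mean at most $Cn|J|$. Hence $\|F_n(J)\|_s\le C_s|J|$ for $|J|\ge1/n$. Taking a maximum over the $2^l$ dyadic intervals of level $l$ costs a factor $2^{l/s}$, and every interval is covered by two dyadic intervals of comparable length. With $s$ large, it follows that $\sup_{|J|\ge1/n}|J|^{\eta/2-1}F_n(J)$ has bounded moments. The claim about (A.4) now follows from (A.3) and
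$$n^{-1}\sum_t|b_t|1_J(Z_t)\le\Big(n^{-1}\sum_t|b_t|^s\Big)^{1/s}F_n(J)^{1-1/s}.\qquad∎$$

For a monomial $g$ of degree at most two, put $W_j^g=n^{-1/2}\sum_{t\le j}g(U_{t-1})m_t$. Summation by parts gives $n^{-1/2}\sum_tg(U_t)\zeta_t=W_n^g+R^g$, where
$$R^g=n^{-1/2}\sum_t\{g(U_t)-g(U_{t-1})\}(\zeta_t+\nu_t)+n^{-1/2}\{g(0)\nu_0-g(U_n)\nu_n\}.$$

**Lemma A.3.** Under A1 and A2, $\sup_{\rho\ge1/n}\rho^{\eta-1/2}\omega(W_j^g,\rho)$ has bounded moments, uniformly in $j\le n$. Also, $\|R^g\|=O_p(1)$, and
$$\begin{gathered}\omega(G_n,\rho)+\sqrt n\,\omega(A_n-FI_p,\rho)=O_p(\rho^{1/2-\eta}),\\ \|D_n\|+\sqrt n\max_t|x_t|=O_p(1).\end{gathered} \tag{A.5}$$
Jointly with $\Omega_n\Rightarrow\Omega$, the distribution functions of $G_n$ and $D_n$ converge weakly in the uniform norm to those of $G$ and $D=\operatorname{tr}(\Sigma)\sigma^2F$.

*Proof.* We have $m_t(J)^2\le\|m_t\|\,|m_t|(J)$. Burkholder's inequality and (A.4) therefore give
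$$\|W_j^g(J)\|_s\le C_s|J|^{(1-\eta)/2},\qquad |J|\ge1/n.$$
For $s\ge4/\eta$, the maximum over dyadic intervals of length $2^{-l}\ge1/n$ thus has norm $O(2^{-l(1/2-3\eta/4)})$.

An interval of length at most $\rho$ is a disjoint union of two end pieces and at most two dyadic intervals of each length in $[1/n,\rho]$. Each end piece lies in an interval of length $2/n$. By (A.4), its contribution is at most $n^{-1/2+\eta}$ times a single variable with bounded moments. Summing over levels proves the first assertion.

The variables $\sqrt n\{g(U_t)-g(U_{t-1})\}$ have bounded moments. By (A.3) and (A.4), $|R^g|(J)=O_p(|J|^{1-\eta})$ uniformly over $|J|\ge1/n$.

By (S1), $\max_t|x_t|=O_p(n^{-1/2})$ and the coefficients of $\Psi_n$ are $O_p(1)$. The last term of (A.2) is dominated by $O_p(1)F_n$. This proves the bound for $G_n$. The bound for $A_n$ follows by applying the same argument, with $e_t$ replaced by 1, to
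$$A_n-FI_p=\sum_tx_tx_t^T(\delta_{Z_t}-F).$$
Moreover, $D_n$ differs by $o_p(1)$ in variation norm from $n^{-1}\sum_t|\Psi_n(U_t)|^2e_t^2\delta_{Z_t}$, so $\|D_n\|=O_p(1)$.

Partial sums of $m_t(\varphi)$ and $\zeta_t(\varphi)$ differ uniformly by $o_p(\sqrt n)$. By (S1) and (S2), $W_n^g(\varphi)\Rightarrow\int g(B)\,dB_\varphi$, jointly over finitely many $g$ and $\varphi$.

For any stationary ergodic integrable $b_t$ and continuous $g$,
$$n^{-1}\sum_tg(U_t)(b_t-Eb_t)=o_p(1).$$
To see this, approximate the path of $g(U_t)$ by a step function and apply the ergodic theorem on each step. With Taylor's formula, this gives $R^g(\varphi)\Rightarrow\int\nabla g(B)\,ds\,\Lambda(\varphi)$. It also identifies the limits of $D_n$ and of the last term of (A.2). Finally, (A.5) gives asymptotic equicontinuity of $G_n$, and monotonicity gives uniformity for $D_n$. ∎

**Lemma A.4.** Under A2 and A3, the bounds (A.5) imply
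$$\Phi_n(h)=Q_h(G_n)+2\int_{\mathcal M}L_h(z,z)\,dD_n(z)+O_p(n^{-\epsilon/4}/\rho).$$
Under A1–A3, $\Phi_n\Rightarrow\Phi$ in $C[a,\infty]$ and in $C^1$ near $\lambda=0$, jointly with the limits in Lemma A.3.

*Proof.* Put $\Delta_n=n^{-1/2}\rho^{-1/2-\eta}$, so that $\Delta_n\rho^{-2\eta}\le n^{-\epsilon/4}$. The full-sample fit is
$$\hat b_h=(\iota^T\otimes I_p)\mathbf A_n^{-1}\int\mathbf k\otimes dG_n,\qquad\mathbf A_n=\int\mathbf k\mathbf p^T\otimes dA_n.$$
Lemma A.1(i) gives $[\mathbf A_n-\mathbf A\otimes I_p]=O_p(\Delta_n)$. A Neumann series gives the same bound for the difference of the inverses. Hence
$$[L_hG_n]=O_p(\rho^{-1/2-\eta}),\qquad[\hat b_h-L_hG_n]=O_p(\Delta_n\rho^{-1/2-\eta}). \tag{A.6}$$

For $Z_t\in\mathcal M$, the leverage of observation $t$ is
$$\ell_t=\rho^{-1}(\iota\otimes x_t)^T\mathbf A_n(Z_t)^{-1}(\iota\otimes x_t)=|x_t|^2\{L_h(Z_t,Z_t)+O_p(\Delta_n/\rho)\}.$$
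It is $O_p(1/(n\rho))$ uniformly in $t$. Thus the leave-one-out fits exist, and the rank-one inversion formula gives
$$c_n^{-2}CV(h)=\sum_tM(Z_t)\{y_t-x_t^T\hat b_h(Z_t)\}^2(1-\ell_t)^{-2}. \tag{A.7}$$

Without the factors $(1-\ell_t)^{-2}$, the contribution to $\Phi_n$ is
$$\int_{\mathcal M}\hat b_h^T\,dA_n\,\hat b_h-2\int_{\mathcal M}\hat b_h^T\,dG_n=Q_h(G_n)+O_p(\Delta_n\rho^{-1-2\eta}),$$
by (A.6) and Lemma A.1(i). Next,
$$(1-\ell_t)^{-2}-1=2|x_t|^2\{L_h(Z_t,Z_t)+O_p(\Delta_n/\rho)\}.$$
Also, $|x_t^T\hat b_h(Z_t)|=O_p(\Delta_n)$ uniformly, and $\sum_t|x_t|^2|y_t|\le(p\|D_n\|)^{1/2}$. The leverage factors therefore contribute $2\int_{\mathcal M}L_h(z,z)\,dD_n+O_p(\Delta_n/\rho)$. This proves the expansion. Convergence in $C[a,\infty]$ follows from Lemmas A.1 and A.3.

For complex $\lambda$ in a small disk, use the weights $K_0(\lambda(y-z)^2)$, and read all quadratic expressions without conjugation. The matrix $\mathbf A$ remains uniformly invertible, and the estimates above hold with $\rho=1$. Both (A.7) and its approximation are analytic on the disk. Cauchy's estimate then gives convergence of their derivatives on a smaller disk. ∎

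**Lemma A.5.** Under A1–A3, uniformly over $h\in\mathcal H_n$ with $h<1$,
$$h\Phi_n(h)\ge cD_n(\mathcal M)-O_p(h^{1/4})-o_p(1). \tag{A.8}$$
Moreover, $\liminf_{h\to0}h\Phi(h)>0$ almost surely.

*Proof.* Lemma A.1(iii) and (A.1) give
$$|Q_h(\mu,\mu')|\le C\|\mu\|\,\omega(\mu',\rho)/\rho, \tag{A.9}$$
and the same bound for $h\partial_hQ_h$ when $h<1$.

By (A.2), $G_n$ is a combination of the $W_n^g$ with $O_p(1)$ coefficients, plus a measure of variation $O_p(1)$. Removing that measure changes $Q_h(G_n)$ by $O_p(h^{-1/2-\eta})$. For two monomials $g$ and $\tilde g$,
$$Q_h(W_n^g,W_n^{\tilde g})=n^{-1}\sum_t(g\tilde g)(U_{t-1})Q_h(m_t,m_t)+V_{g\tilde g}(h)+V_{\tilde gg}(h),$$
where
$$V_{g\tilde g}(h)=n^{-1/2}\sum_tg(U_{t-1})Q_h(m_t,W^{\tilde g}_{t-1}).$$

Each $V$ and its derivative are sums of martingale differences. Orthogonality, (A.9), and Lemma A.3 give
$$\|V(h)\|_2+\|hV'(h)\|_2\le Ch^{-1/2-\eta}.$$
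Since $\sup_{[a,2a]}|V|\le|V(a)|+\int_a^{2a}|V'|$, summation over dyadic ranges yields $\sup_hh^{3/4}|V(h)|=O_p(1)$.

By (A.3) and (A.9),
$$|Q_h(m_t,m_t)-e_t^2H_h(Z_t,Z_t)|\le C(\|m_t\|+|e_t|)\Xi_th^{-\eta}.$$
Replacing $U_{t-1}$ by $U_t$ in the diagonal sum costs $O_p(n^{-1/2}/h)$. Recombining the monomials gives
$$Q_h(G_n)=\int H_h(y,y)\,dD_n(y)+O_p(h^{-3/4})+o_p(1/h).$$
Lemmas A.4 and A.1(iv) now give (A.8).

By (A.8) and weak convergence, the probability that $\min_{[a',a]}h\Phi(h)<cD(\mathcal M)/2$ tends to zero as $a\to0$, uniformly in $a'\in(0,a)$. Since $D(\mathcal M)>0$, the last assertion follows. ∎

Polynomial reproduction shows that adding $gF$ to $\mu$, for a polynomial $g$ of degree at most $r$, changes $Q_h(\mu)$ by an amount free of $h$. In studying minimizers, we may therefore replace $G$ by $G^\circ=G-G(1)F$.

**Lemma A.6.** Assume A1, A2, and A4. Conditionally on $B$, the law of $G^\circ$ is equivalent to that of a centered Gaussian process $\bar G=\sum_i\xi_i\gamma_i$ satisfying
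$$\sum_i\Big(\int\varphi^Td\gamma_i\Big)^2\le C\int_0^1|\varphi|^2dz. \tag{A.10}$$
Its support contains $\varphi F$ for every bounded $\varphi$ with $\int\varphi\,dF=0$. Constants may depend on $B$.

*Proof.* Write $B_\varphi=d(\varphi)^TB+B_\varphi^\perp$, where the family $B_\varphi^\perp$ is independent of $B$. Given $B$, the process $G$ is Gaussian, and $G(\varphi)$ has variance $\Sigma\operatorname{var}B_\varphi^\perp(1)$. Let $\bar G$ be $G^\circ$ minus its conditional mean.

By (A.3), $m_0-e_0\delta_{Z_0}$ has a density whose absolute value exceeds $s$ on a set of measure at most $(\Xi_0/s)^{1/\eta}$. Its $L^2(dz)$ norm is thus at most $C\Xi_0$. Since $\sigma^2f$ is bounded,
$$\operatorname{var}B^\perp_\varphi(1)\le Em_0(\varphi)^2\le C\int\varphi^2dz.$$
This gives (A.10).

For centered $\varphi$, A4 gives $\operatorname{var}B_\varphi^\perp(1)\ge c\int\varphi^2dF$. The covariance inequality in (S1) bounds $|d(\varphi)|+|\Lambda(\varphi)|$ by $C(\int\varphi^2dF)^{1/2}$. Hence the conditional mean of $G^\circ$ satisfies the translation condition in (S3). So does each measure $\varphi F$ in the statement. ∎

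**Lemma A.7.** Under A1–A4, $\Phi$ almost surely has a unique minimizer on $[a,\infty]$ for every rational $a>0$. Moreover, $P(\dot\Phi=0)=0$ and $P(\dot\Phi<0)>0$.

*Proof.* Condition on $B$. By Lemma A.6, we may replace $G$ by $\bar G$. We adapt the perturbation argument of Kim and Pollard (1990).

As a function of one coordinate $\xi_i$, $\min_{h\ge a}\Phi(h)$ is a minimum of quadratics with bounded leading coefficients. It is thus concave after subtracting a quadratic, and so is differentiable outside a countable set. At a point of differentiability, all minimizing quadratics have the same slope.

Almost surely, any two minimizers $h,h'$ therefore satisfy $Q_h(\bar G,\gamma_i)=Q_{h'}(\bar G,\gamma_i)$ for every $i$. Multiplying by $\xi_i$ and summing gives $Q_h(\bar G)=Q_{h'}(\bar G)$. Hence $T(h)=T(h')$, and Lemma A.1(iv) gives $h=h'$.

For the slope, put $\Pi(z,y)=q(z)^Tq(y)$ and $G^\perp=G-\sum_{j\le r}G(q_j)q_jF$. Expanding the kernel at $\lambda=0$ gives
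$$L_hG^\perp(z)=-\kappa\lambda\int\Pi(z,y)(y-z)^2dG^\perp(y)+O(\lambda^2),$$
$$L_h(z,z)=\Pi(z,z)+\kappa\lambda\int\Pi(z,y)^2(y-z)^2dF(y)+O(\lambda^2).$$
Thus the derivative $\dot T$ of $T$ at $\lambda=0$ is positive, and
$$\dot\Phi=2\dot T+2\kappa\iint M(z)\Pi(z,y)(y-z)^2\,dG^\perp(z)^TdG^\perp(y). \tag{A.11}$$
With $\bar G$ in place of $G$, this is a polynomial in finitely many centered jointly Gaussian variables. Its constant term is nonzero, so it vanishes with probability zero.

Write $zq_r(z)=\alpha q_{r+1}(z)+\text{lower terms}$, where $\alpha\ne0$. The Christoffel–Darboux identity is
$$(z-y)\Pi(z,y)=\alpha\{q_{r+1}(z)q_r(y)-q_r(z)q_{r+1}(y)\}. \tag{A.12}$$
Because $G^\perp$ annihilates polynomials of degree at most $r$, the double integral in (A.11), taken without $M$, equals $-2\alpha^2|G(q_{r+1})|^2$.

Choose a bounded $\varphi$ supported in $\mathcal M$ that is orthogonal to $q_0,\dots,q_r$ but not to $q_{r+1}$. At a large multiple of $\varphi F$, (A.11) is negative. That point is in the support, and (A.11) is continuous in the uniform norm. Hence $P(\dot\Phi<0)>0$. ∎

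**Lemma A.8.** Under A1–A4, $P(h^*=\infty)>0$.

*Proof.* Condition on $B$. We shrink finitely many coordinates of $\bar G$, gradually enough to keep the criterion large at every small bandwidth.

For a sequence $\theta$ in $[0,1]$ that is eventually 1, put $G_\theta=\sum_i\theta_i\xi_i\gamma_i$. We claim that, uniformly in $\theta$ and for $h,a<1$,
$$h|EQ_h(G_\theta)|\le C,\qquad E\sup_{h\le a}h|Q_h(G_\theta)-EQ_h(G_\theta)|\le C\sqrt a. \tag{A.13}$$
The first bound follows from Lemma A.1(ii), (A.10), and (S3). For the second, (A.10) shows that the $\gamma_i$ have square-integrable densities. Applying it in each argument gives
$$\sum_{i,j}Q_h(\gamma_i,\gamma_j)^2\le C\iint H_h^2\,dy\,dy'\le C/h.$$
Thus $Q_h$ has variance $O(1/h)$ at every finite truncation of $G_\theta$. The same holds for $h\partial_hQ_h$. Sum over dyadic ranges as in Lemma A.5, and remove the truncation by Fatou's lemma. This proves (A.13).

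Define $\mathcal E_i(h)=hEQ_h(\sum_{l>i}\xi_l\gamma_l)$. These functions are uniformly bounded. As $i\to\infty$, they tend to zero uniformly on sets bounded away from $h=0$. For fixed $i$, $\mathcal E_i(h)-\mathcal E_0(h)=O(\sqrt h)$.

By Lemmas A.1(iv), A.5, and A.6, together with (A.13), there are $c,a_0>0$ such that
$$2hT(h)\ge c,\qquad\mathcal E_0(h)+2hT(h)\ge c\qquad(h\le a_0).$$

Fix $N$ and put $i_0=0$. Choose, alternately, integers $N\le i_1<\dots<i_{N-1}$ and numbers $a_0>a_1>\dots>a_{N-1}>0$ such that
$$|\mathcal E_{i_j}|\le c/4\ \text{ on }[a_{j-1},a_0],\qquad|\mathcal E_{i_j}-\mathcal E_0|\le c/4\ \text{ on }(0,a_j].$$
For each $h\le a_0$, we then have $\mathcal E_{i_j}(h)+2hT(h)\ge3c/4$ for all but at most one $j$. Set $\theta_i^2=N^{-1}\#\{j:i_j<i\}$. For large $N$ and all $h\le a_0$,
$$h\{EQ_h(G_\theta)+2T(h)\}=N^{-1}\sum_{j=0}^{N-1}\{\mathcal E_{i_j}(h)+2hT(h)\}\ge c/2.$$
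By (A.13), we can choose $a$, independently of $N$, so that with probability at least $3/4$,
$$Q_h(G_\theta)+2T(h)\ge c/(4h)>2T(\infty)+1\qquad\text{for all }h\le a. \tag{A.14}$$

For $h\ge a$, strict monotonicity and $\dot T>0$ give $T(h)-T(\infty)\ge c_a\lambda$. Lemma A.1(i) and analyticity near $\lambda=0$ give
$$|Q_h(\mu)-Q_\infty(\mu)|\le C_a\lambda\,\omega(\mu,1)^2.$$
By (S3),
$$E\sup|G_\theta|\le N^{-1/2}E\sup|\bar G|+E\sup\Big|\sum_{i>i_1}\xi_i\gamma_i\Big|\longrightarrow0\qquad(N\to\infty).$$
For large $N$, with probability at least $3/4$, infinity is therefore the unique minimizer on $[a,\infty]$ and $|Q_\infty(G_\theta)|\le1$. Together with (A.14), this makes infinity the global minimizer for $G_\theta$ with probability at least $1/2$.

All $\theta_i$ are positive, and only finitely many differ from 1. The laws of $G_\theta$, $\bar G$, and $G^\circ$ are thus equivalent, and the lemma follows. ∎

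## APPENDIX B: PROOFS OF THEOREMS 2.2, 3.1, AND 3.2

### Proof of Theorem 2.2

Under A5, $\sigma^2(z)=\sigma^2$ is constant, and $\Lambda(\varphi)=d(\varphi)=0$ for centered $\varphi$. Given $B$, $G(\varphi)$ is then centered normal with variance
$$\Sigma\sum_jE(e_0e_j)E\{\varphi(Z_0)\varphi(Z_j)\}.$$
In the cases considered, $\Sigma=sI_p$ for some $s>0$ that depends only on $B$. Under the conditions of (i), $G^\circ$ is conditionally distributed as $\sigma\sqrt s\,\mathbb B\circ F$. Dividing the criterion by $\sigma^2s$ proves (i).

If $M\equiv1$, then (A.12) gives $\iint\Pi^2(y-z)^2dF\,dF=2\alpha^2$. Thus (A.11) becomes
$$\dot\Phi=4\kappa\alpha^2\{\sigma^2sp-|G(q_{r+1})|^2\}.$$
Given $B$, $|G(q_{r+1})|^2$ is distributed as $\sigma^2s\tau\chi_p^2$. Since $h^*=\infty$ requires $\dot\Phi\ge0$, (ii) follows. ∎

### Proof of Theorem 3.1

For polynomial $\beta$, Lemmas A.4 and A.5 show that $CV(\infty)-CV(\hat h)=O_p(c_n^2)$. Also, $CV(\infty)/(nc_n^2)$ has a positive weak limit. Hence $J_n=O_p(1)$.

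For the alternative, fix $h\in(0,\infty]$ and put $d_h=\beta-L_h(\beta F)$. Define $y_t$ and $G_n$ as if $\beta$ were zero. The fit is linear in the response. By (A.1), (A.5), and the leverage formula, the leave-one-out residual is therefore
$$c_ny_t+X_t^Td_h(Z_t)+o_p(\sqrt n),$$
uniformly over $Z_t\in\mathcal M$. The cross term in $CV(h)$ is $2nc_n\int_{\mathcal M}d_h^T\Omega_n^{1/2}dG_n=o_p(n^2)$. Thus $CV(\infty)=O_p(n^2)$, and
$$n^{-2}\{CV(\infty)-CV(h)\}=\int_{\mathcal M}(d_\infty^T\Omega_nd_\infty-d_h^T\Omega_nd_h)\,dF+o_p(1).$$
Now $d_\infty$ is not identically zero on $\mathcal M$, while $d_h\to0$ uniformly there as $h\to0$. Both $\Omega_n$ and its inverse are tight. It follows that $J_n/n$ is bounded away from zero in probability. ∎

### Proof of Theorem 3.2

(i) When $b=0$, $\Delta Y_t=w_t:=\beta_0^T\Delta X_t+\Delta u_t$. In either case, $w_t$ is stationary, has mean zero and positive variance, and is independent of $\{Z_t\}$. The data $(w_t,X_t,Z_t)$ thus fall under Case (a) and satisfy (A.5) and (A.8).

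We first show that the gain is insensitive to a few covariate values. Let $l=\lceil\log n\rceil$. Changing at most $2l$ of the $Z_t$ changes $G_n$ by $O_p(n^{-1/2+\eta})$ in variation norm. It changes $A_n$ and $D_n$ by $O_p(n^{-1+\eta})$. Thus (A.5) is preserved.

By Lemma A.4 and (A.9), $\Phi_n(h)$ changes by $O_p(n^{-\epsilon/4}/\rho)$, so (A.8) is also preserved. Both minimizers are then bounded away from zero in probability. The gain therefore changes by $O_p(n^{-\epsilon/4})$.

Let $\tilde Z$ be a copy of $(Z_1,\dots,Z_n)$ rotated by a uniform shift $k$. Its law is invariant under cyclic shifts. Given $k$, consider the two index blocks $(l,n-k]$ and $(n-k+l,n]$. For either $Z$ or $\tilde Z$, the joint law of these blocks is within $\beta_{\rm mix}(l)$ of the same product law. We can therefore couple $Z$ and $\tilde Z$, independently of $\{(v_t,e_t)\}$, so that with probability tending to one they differ in at most $2l$ places.

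Properties (A.5) and (A.8) pass from $Z$ to $\tilde Z$, and then by equality in law to each shift of $\tilde Z$. Each gain in (3.1) thus differs by $O_p(n^{-\epsilon/4})$ from its counterpart for $\tilde Z$. These $N+1$ counterparts are exchangeable, so the first strictly exceeds the others with probability at most $1/(N+1)$. The last term of (3.1) dominates the coupling error, which proves (i).

(ii) Now $\Delta Y_t=w_t+bd_t$, where
$$d_t=n^{-1}\{X_t^T\psi(Z_t)-X_{t-1}^T\psi(Z_{t-1})\},\qquad\max_t|d_t|=O_p(n^{-1/2}).$$
At shift $k$, this adds $b\mu_k$ to $G_n$, where $\mu_k=\sum_tx_td_t\delta_{Z_{t\oplus k}}$ and $|\mu_k|\le O_p(1)F_n$. It changes $D_n$ by $o_p(1)$. For fixed $b$, (A.5) therefore persists, and so does (A.8), by (A.9).

The averaging argument of Lemma A.3 gives $\omega(\mu_0-\Omega_n^{1/2}\bar\psi F,1)=o_p(1)$. Since $r=0$, any bounded centered $\varphi$ satisfies
$$Q_\infty(\varphi F)-Q_h(\varphi F)=\int_{\mathcal M}\{|\varphi|^2-|\varphi-L_h(\varphi F)|^2\}\,dF.$$
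By Lebesgue differentiation, $L_h(\bar\psi F)\to\bar\psi$ in $L^2(\mathcal M)$ as $h\to0$. Fix a sufficiently small $h$ and then a sufficiently small $c>0$. With limiting probability arbitrarily close to one,
$$\mathcal G_0\ge cb^2-(1+b)O_p(1)-o_p(1), \tag{B.1}$$
where the $O_p(1)$ term does not depend on $b$.

The total mass of $\mu_k$ does not depend on $k$ and is $o_p(1)$. For $\varphi=1_J-F(J)$, averaging over shifts gives
$$n^{-1}\sum_k|\mu_k(\varphi)|^2\le O_p(1)\,n^{-1}\sum_j|\hat\gamma_j|,\qquad\hat\gamma_j=n^{-1}\sum_t\varphi(Z_t)\varphi(Z_{t\oplus j}).$$
For all but $o(n^3)$ triples $(j,s,t)$, the indices $s,s\oplus j,t,t\oplus j$ are at least $l$ apart. Mixing thus gives $n^{-1}\sum_jE\hat\gamma_j^2\to0$. Domination by $F_n$ makes the convergence uniform over intervals, so $\omega(\mu_{k_j},1)=o_p(1)$.

Each shifted gain therefore equals its value at $b=0$, which is tight, plus $o_p(1)$. Together with (B.1), this proves the power statement.

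Finally, $E|\psi(Z_1)-\psi(Z_0)|^2=2\int\psi^T\bar\psi\,dF$. If $\bar\psi=0$ almost surely, then ergodicity forces $\psi(Z_0)$ to be constant. ∎

## REFERENCES

Bandi, F. M., Corradi, V., and Wilhelm, D. (2016), "Possibly Nonstationary Cross-Validation," cemmap Working Paper CWP11/16.

Bogachev, V. I. (1998), *Gaussian Measures*, Providence, RI: American Mathematical Society.

Cai, Z., Li, Q., and Park, J. Y. (2009), "Functional-Coefficient Models for Nonstationary Time Series Data," *Journal of Econometrics*, 148, 101–113.

Crainiceanu, C. M., and Ruppert, D. (2004), "Likelihood Ratio Tests in Linear Mixed Models With One Variance Component," *Journal of the Royal Statistical Society*, Ser. B, 66, 165–185.

Gordin, M. I. (1969), "The Central Limit Theorem for Stationary Processes," *Soviet Mathematics Doklady*, 10, 1174–1176.

Hall, P., Li, Q., and Racine, J. S. (2007), "Nonparametric Estimation of Regression Functions in the Presence of Irrelevant Regressors," *Review of Economics and Statistics*, 89, 784–789.

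Hansen, B. E. (1992), "Convergence to Stochastic Integrals for Dependent Heterogeneous Processes," *Econometric Theory*, 8, 489–500.

Hart, J. D., and Wehrly, T. E. (1992), "Kernel Regression When the Boundary Region Is Large, With an Application to Testing the Adequacy of Polynomial Models," *Journal of the American Statistical Association*, 87, 1018–1024.

Kim, J., and Pollard, D. (1990), "Cube Root Asymptotics," *The Annals of Statistics*, 18, 191–219.

Kurtz, T. G., and Protter, P. (1991), "Weak Limit Theorems for Stochastic Integrals and Stochastic Differential Equations," *The Annals of Probability*, 19, 1035–1070.

Ledoux, M., and Talagrand, M. (1991), *Probability in Banach Spaces*, Berlin: Springer.

Lotwick, H. W., and Silverman, B. W. (1982), "Methods for Analysing Spatial Processes of Several Types of Points," *Journal of the Royal Statistical Society*, Ser. B, 44, 406–413.

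Ouyang, D., Li, Q., and Racine, J. S. (2009), "Nonparametric Estimation of Regression Functions With Discrete Regressors," *Econometric Theory*, 25, 1–42.

Phillips, P. C. B., and Ouliaris, S. (1990), "Asymptotic Properties of Residual Based Tests for Cointegration," *Econometrica*, 58, 165–193.

Phillips, P. C. B., and Wang, Y. (2021), "Limit Theory for Locally Flat Functional Coefficient Regression," Cowles Foundation Discussion Paper 2307.

——— (2023), "When Bias Contributes to Variance: True Limit Theory in Functional Coefficient Cointegrating Regression," *Journal of Econometrics*, 232, 469–489.

Rio, E. (2017), *Asymptotic Theory of Weakly Dependent Random Processes*, Berlin: Springer.

Sun, Y., Hsiao, C., and Li, Q. (2011), "Measuring Correlations of Integrated but Not Cointegrated Variables: A Semiparametric Approach," *Journal of Econometrics*, 164, 252–267.

Sun, Y., and Li, Q. (2011), "Data-Driven Bandwidth Selection for Nonstationary Semiparametric Models," *Journal of Business & Economic Statistics*, 29, 541–551.

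Tu, Y., and Wang, Y. (2022), "Spurious Functional-Coefficient Regression Models and Robust Inference With Marginal Integration," *Journal of Econometrics*, 229, 396–421.

Wang, Y., and Phillips, P. C. B. (2024), "Limit Theory of Local Polynomial Estimation in Functional Coefficient Regression," Cowles Foundation Discussion Paper 2398.

Wang, Y., Phillips, P. C. B., and Tu, Y. (2024), "Limit Theory and Inference in Non-Cointegrated Functional Coefficient Regression," Cowles Foundation Discussion Paper 2399.

Woodroofe, M. (1982), "On Model Selection and the Arc Sine Laws," *The Annals of Statistics*, 10, 1182–1194.

Xiao, Z. (2009), "Functional-Coefficient Cointegration Models," *Journal of Econometrics*, 152, 81–92.
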